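# The Dimension-Free Minimax Rate of Stochastic Approximation with the Fischer–Burmeister Direction for Strongly Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Xu proved almost sure convergence of a stochastic approximation method for complementarity problems that uses unbiased observations of the derivative-free Fischer–Burmeister direction. We determine how fast any method can converge from these observations. The underlying function is strongly monotone and Lipschitz continuous, its solution lies in a given ball, and the noise has bounded variance. With $N$ observations, the best mean squared error that can be guaranteed in all dimensions is of exact order
$$N^{-3/5}(\log N)^{-4/5}.$$
The lower bound covers all adaptive randomized methods and holds once the dimension is at least $N^{4/5}(\log N)^{7/5}$. A batched scheme with vanishing regularization attains this order in every dimension. By contrast, unbiased observations of the Fischer–Burmeister residual itself allow a mean squared error $O(1/N)$ in every dimension.

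**Keywords:** Stochastic complementarity problems, stochastic approximation, Fischer–Burmeister function, derivative-free method, minimax lower bound.

## 1 Introduction

Let $F(x)=\mathbb E[f(x,\xi)]$ be a mapping from $\mathbb R^n$ to $\mathbb R^n$. The stochastic nonlinear complementarity problem (SNCP) asks for a point $x^*$ such that
$$0\le x^*\perp F(x^*)\ge 0. \tag{1.1}$$
With the Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$, this becomes the equation $H(x)=0$, where $H_i(x)=\phi(x_i,F_i(x))$. Geiger and Kanzow [4] and Jiang [6] minimize $\frac12\|H\|^2$ along the direction
$$d_i(x)=-\phi(x_i,F_i(x))\,\partial_b\phi(x_i,F_i(x)),\qquad i=1,\dots,n, \tag{1.2}$$
which involves no derivative of $F$.

Jiang and Xu [7] brought this direction into stochastic approximation (SA). They observed that $H$ need not inherit monotonicity from $F$, and therefore set the equation $H(x)=0$ aside in favour of the scheme
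$$x^{k+1}=x^k+\alpha_k\big(d(x^k)+\omega^k\big), \tag{1.3}$$
where $\omega^k$ has conditional mean zero. (We use the descent sign, as their proof does.) Their Theorem 5.1 gives almost sure convergence but no rate. They close by asking whether averaging or simultaneous perturbation can speed up their methods.

In this paper we find the limit of all such improvements of (1.3), uniformly over strongly monotone Lipschitz problems. The obstacle is that $d_i(x)$ is small in two different situations. If $x_i>0$ and $F_i(x)$ is close to zero, the coordinate should stay where it is. If $F_i(x)$ is much larger than $x_i$, the coordinate should move to zero, but $d_i(x)$ is then only about $-x_i^3/(2F_i(x)^2)$. In high dimension, telling the two situations apart is expensive.

Our results are the following. In all of them the noise has bounded variance and the solution lies in a given ball.

(a) Every method that uses $N$ unbiased observations of $d$ has worst-case mean squared error at least $cN^{-3/5}(\log N)^{-4/5}$, provided that $N$ is large and $n\ge N^{4/5}(\log N)^{7/5}$ (Theorem 3.1).

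(b) A batched and regularized version of (1.3), tuned to $N$, attains this order in every dimension, including the logarithmic factor. It does not require $F$ to be differentiable (Theorem 4.1).

(c) On one affine problem in one variable, the last iterate of (1.3), started away from the solution, has mean squared error at least $cN^{-1/3}$ for all deterministic stepsizes (Proposition 5.1). Unbiased observations of $H$ allow the order $1/N$ (Proposition 5.2). The loss in (a) is therefore caused by the factor $\partial_b\phi$ in (1.2).

Earlier rate results for stochastic variational inequalities assume that samples of $F$ are available. Projection methods then reach the order $1/N$ on strongly monotone problems; see Yousefian, Nedić and Shanbhag [14], and Ji, Lan and Zhu [5] for recent residual bounds. Xiao, Shanbhag and Xie [12] study stochastic methods for the regularized gap function. In the deterministic case, Mangasarian and Solodov [9] and Yamada, Yamashita and Fukushima [13] obtain linearly convergent derivative-free methods by changing the direction. Lower bounds under Polyak–Łojasiewicz conditions, such as those of Masiha, Kiyavash and Thiran [10], concern gradient observations of general objectives and do not apply to the field (1.2). We know of no earlier minimax bound for observations of (1.2).

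Three ingredients have precedents. Noise that discloses a hidden coordinate only with small probability is used by Arjevani et al. [1]. Vanishing Tikhonov regularization is used in SA by Koshal, Nedić and Shanbhag [8], there to compensate for a lack of strong monotonicity. Slow convergence of SA at a degenerate root, which underlies Proposition 5.1, is classical; see Chen [2].

Section 2 fixes the model and collects properties of $\phi$. The lower bound is proved in Section 3 and the matching method is analyzed in Section 4. Section 5 contains the two comparisons, and Section 6 concludes. Three elementary lemmas are proved in the appendix.

## 2 Definitions and Preliminaries

We fix numbers $0<\sigma<L$, $R>0$ and $s>0$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on these four numbers. In particular they never depend on $n$ or $N$. Those without subscripts may change from line to line. All norms are Euclidean.

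**Definition 2.1** *The class $\mathcal C_n$ consists of the mappings $F:\mathbb R^n\to\mathbb R^n$ such that, for all $x$ and $y$,*
$$(F(x)-F(y))^T(x-y)\ge\sigma\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|,$$
*and such that the solution of (1.1) satisfies $\|x^*\|\le R$.*

The first two conditions imply that the solution exists, is unique, and satisfies the error bound [3, Theorem 2.3.3]
$$\|x-x^*\|\le\frac{1+L}{\sigma}\,\|\min(x,F(x))\|,\qquad x\in\mathbb R^n, \tag{2.4}$$
where the minimum is componentwise.

**Assumption 2.1** *An observation at a point $x$ returns $d(x)+\omega$. Conditionally on $x$ and on the past, $\mathbb E[\omega]=0$ and $\mathbb E\|\omega\|^2\le s^2$.*

With square summable stepsizes, such noise satisfies the noise conditions of [7, Theorem 5.1].

**Definition 2.2** *A method with budget $N$ makes at most $N$ observations and then returns a point $\hat x$. Each observation point, and $\hat x$, may be any measurable function of the earlier observations and of an independent random seed. The minimax risk is*
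$$\mathcal R(n,N)=\inf_{\text{methods}}\ \sup\ \mathbb E\|\hat x-x^*\|^2,$$
*where the supremum is over $F\in\mathcal C_n$ and over all noise satisfying Assumption 2.1.*

The observation points need not be feasible or bounded. Adaptive stepsizes, projections, averaging and finite differences of observations are all allowed.

Let $\psi=\frac12\phi^2$, $p=\partial_a\psi$ and $g=\partial_b\psi$. With $r=\sqrt{a^2+b^2}$,
$$p=-\phi\cdot(1-a/r),\qquad g=-\phi\cdot(1-b/r), \tag{2.5}$$
and both vanish at the origin. Thus $d_i(x)=-g(x_i,F_i(x))$. The direction degenerates in the cone
$$S=\{(a,b): b>0,\ b\ge4|a|\}.$$

**Lemma 2.1**

*(a) The functions $p$ and $g$ are positively homogeneous of degree one, smooth away from the origin, and Lipschitz continuous on $\mathbb R^2$. Moreover $pg\ge0$ and $|p|\le2|\phi|$.*

*(b) (Tseng [11]) $(2-\sqrt2)|\min(a,b)|\le|\phi(a,b)|\le(2+\sqrt2)|\min(a,b)|$.*

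*(c) If $a>0$, then $g(a,0)=0$ and $0\le g(a,b)\le a\min\{1,a^2/(2b^2)\}$ for all $b>0$.*

*(d) If $b\ge3|a|>0$, then $\psi\le a^2$, $p/a\ge\frac12$, and $\frac{a^2}{3b^2}\le g/a\le\frac{2a^2}{3b^2}$.*

*(e) Outside $S$, $|g|\ge(1-4/\sqrt{17})|\phi|$.*

The proof is in the appendix.

## 3 A Lower Bound for All Methods Based on the Derivative-Free Direction

**Theorem 3.1** *There are constants $c$ and $N_0$ such that, for all $n,N\ge N_0$,*
$$\mathcal R(n,N)\ge c\,\min\left\{\frac1{N^{3/5}(\log N)^{4/5}},\ \frac{\sqrt n}{N(\log n)^{3/2}}\right\}.$$
*The bound remains valid if $F$ is required to be infinitely differentiable and affine outside a ball.*

We start from a separable affine problem and alter one hidden coordinate in each of $m$ blocks. Near the solution the altered components of $F$ are large, so $d$ hardly reflects them. Farther away the alterations are switched off, one after another, on concentric spheres.

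**Proof.** *Step 1: the problems.* Let $m$ be a large integer and put $q=\lceil m^3/\log m\rceil$. Let $\beta>0$. We choose $m$ and $\beta$ in Step 4, subject to
$$mq\le n,\qquad mq\beta^2\le R^2. \tag{3.6}$$
Take disjoint sets of indices $B_1,\dots,B_m$, each of size $q$. Let $\bar x_i=\beta$ on their union and $\bar x_i=0$ elsewhere.

Fix a smooth nondecreasing function $P$ with $P(t)=0$ for $t\le0$ and $P(t)=\sqrt t$ for $t\ge1$. Then $P'(t)^2\le C/(1+|t|)$ for all $t$. Put $w=C_1\beta\sqrt{\log m}$, where $C_1\ge1$ is chosen below. For $j=1,\dots,m$ define
$$\tau(x)=\sqrt{1+\|x-\bar x\|^2/w^2},\qquad G_j(x)=\beta P\big(m+j-\tau(x)\big),\qquad \kappa_j(x)=\frac1{1+|m+j-\tau(x)|}.$$
Every $G_j$ vanishes outside the ball $\mathcal B=\{x:\|x-\bar x\|\le2mw\}$. Comparison with the harmonic series gives
$$\sum_{j=1}^m\kappa_j(x)\le2(1+\log m)\le4\log m. \tag{3.7}$$

Let $\mu=(L+\sigma)/2$. For $I=(i_1,\dots,i_m)\in B_1\times\dots\times B_m$, set
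$$F^I(x)=\mu(x-\bar x)+\sum_{j=1}^mG_j(x)\,e_{i_j},$$
where $e_i$ is the $i$-th unit vector. This mapping is smooth and is affine outside $\mathcal B$. Since $\|\nabla\tau\|\le1/w$, the Jacobian of the sum has norm at most
$$\frac\beta w\Big(C\sum_j\kappa_j(x)\Big)^{1/2}\le \frac C{C_1}.$$
Fix $C_1$ so that this is at most $(L-\sigma)/2$. Then $F^I$ is strongly monotone with modulus $\sigma$ and Lipschitz continuous with modulus $L$.

Consider the point
$$x^I=\bar x-\beta\sum_je_{i_j}\ge0.$$
For large $m$ we have $\tau(x^I)\le\sqrt{1+m}\le m/2$, and hence $G_j(x^I)\ge\beta\sqrt{m/2}>\mu\beta$. So $x^I_{i_j}=0<F^I_{i_j}(x^I)$ for every $j$, and all other components of $F^I(x^I)$ are zero. Thus $x^I$ is the solution, and $F^I\in\mathcal C_n$ by (3.6).

*Step 2: the noise.* Let $d^0$ be the direction (1.2) of the mapping $\mu(x-\bar x)$. The direction of $F^I$ is
$$d^0(x)+\sum_jD_j(x,i_j)\,e_{i_j},$$
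where, for $i\in B_j$,
$$D_j(x,i)=g\big(x_i,\mu(x_i-\beta)\big)-g\big(x_i,\mu(x_i-\beta)+G_j(x)\big).$$
This vanishes outside $\mathcal B$. Lemma 2.1(c) gives $g(\beta,0)=0$ and $0\le g(\beta,G_j(x))\le2\beta\kappa_j(x)$. By the Lipschitz continuity of $g$,
$$|D_j(x,i)|\le\big(C|x_i-\beta|+2\beta\kappa_j(x)\big)\,\mathbf 1_{\mathcal B}(x). \tag{3.8}$$

Define
$$v_j(x)=\frac{s^2}2\left(\frac1m+\frac{\kappa_j(x)}{4\log m}\right),\qquad \pi_j(x,i)=\frac{D_j(x,i)^2}{D_j(x,i)^2+v_j(x)}.$$
Let $U_j^k$ be independent random variables, uniform on $[0,1]$. The $k$-th observation, made at $x$, returns
$$d^0(x)+\sum_{j:\ U_j^k<\pi_j(x,i_j)}\frac{D_j(x,i_j)}{\pi_j(x,i_j)}\,e_{i_j}. \tag{3.9}$$
This is unbiased. The contribution of block $j$ has variance $v_j(x)$ if $D_j(x,i_j)\ne0$, and is zero otherwise. Since $\sum_jv_j(x)\le s^2$ by (3.7), Assumption 2.1 holds.

From (3.8) and $\pi_j\le D_j^2/v_j$ we obtain
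$$\pi_j(x,i)\le C\big(m(x_i-\beta)^2+\beta^2\kappa_j(x)\log m\big)\mathbf 1_{\mathcal B}(x).$$
Let $\bar\pi_j(x)$ be the average of $\pi_j(x,i)$ over $i\in B_j$. For every $x\in\mathbb R^n$,
$$\sum_j\bar\pi_j(x)\le C\left(\frac mq(2mw)^2+\beta^2(\log m)^2\right)\le C_2\,\beta^2(\log m)^2, \tag{3.10}$$
where $C_2$ does not depend on $m$ or $\beta$.

*Step 3: one block.* Fix a method. We may assume that it makes exactly $N$ observations, at points $x^1,\dots,x^N$. Draw $I$ uniformly, independently of the seed and of the $U_j^k$. Put
$$E_j=\sum_{k=1}^N\bar\pi_j(x^k).$$
Let $A_j$ be the event that the restrictions of $\hat x$ and $x^I$ to $B_j$ are at distance less than $\beta/2$. We claim that
$$\mathbb P\big(A_j\cap\{E_j\le\tfrac14\}\big)\le\tfrac14+\tfrac1q. \tag{3.11}$$

Run the method a second time, with the same seed, the same $I$ and the same uniform variables, but with the contribution of block $j$ deleted from (3.9). Denote the observation points of this run by $\tilde x^k$. The second run is independent of $(i_j,U_j^1,\dots,U_j^N)$.

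Call $k$ a disclosure time if $U_j^k<\pi_j(\tilde x^k,i_j)$. The two runs use the same points up to and including the first disclosure time. Hence, if a disclosure time exists and $E_j\le\frac14$, then the first one belongs to the set
$$K=\Big\{k:\ \sum_{l\le k}\bar\pi_j(\tilde x^l)\le\tfrac14\Big\}.$$
Conditionally on the second run, the probability that $K$ contains a disclosure time is at most $\sum_{k\in K}\bar\pi_j(\tilde x^k)\le\frac14$.

If there is no disclosure time, the two runs return the same point. The $q$ possible restrictions of $x^I$ to $B_j$ are at mutual distance $\sqrt2\beta$. The output of the second run is therefore within $\beta/2$ of at most one of them, and this is the correct one with probability at most $1/q$. This proves (3.11).

*Step 4: the parameters.* Set
$$\beta^2=\frac m{16\,C_2N(\log m)^2}.$$
By (3.10), $\sum_jE_j\le m/16$ on every sample path, so at most $m/4$ blocks have $E_j>\frac14$. Together with (3.11) and $q\ge4$, this gives $\sum_j\mathbb P(A_j)\le3m/4$. Consequently
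$$\mathbb E\|\hat x-x^I\|^2\ge\frac m4\cdot\frac{\beta^2}4=\frac{m^2}{256\,C_2N(\log m)^2}. \tag{3.12}$$
The same bound then holds for at least one fixed $I$.

Since $mq\le2m^4/\log m$, condition (3.6) holds whenever
$$\frac{2m^4}{\log m}\le n,\qquad \frac{m^5}{(\log m)^3}\le8C_2R^2N.$$
For large $n$ and $N$, the largest such $m$ satisfies
$$m\ge c\min\big\{(n\log n)^{1/4},\ (N(\log N)^3)^{1/5}\big\}.$$
The function $m/\log m$ is increasing for $m\ge3$, so substitution in (3.12) proves the theorem. ∎

**Remark 3.1** Each $F^I$ satisfies all conditions that [7, Theorem 5.1] places on $F$. Indeed it is smooth, Lipschitz continuous and strongly monotone, and its second derivatives have compact support. These derivatives are not bounded uniformly in $N$. Since $L/\sigma$ may be any fixed number greater than one, the lower bound is not an effect of ill-conditioning.

## 4 An Optimal Method Based on Vanishing Regularization

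In the cone $S$, the direction $d$ pulls $x_i$ towards zero only weakly. We add a known drift towards zero and withdraw it during the run. Put
$$\lambda(\eta)=-g(1,-\eta)=\Big(\sqrt{1+\eta^2}+\eta-1\Big)\Big(1+\frac\eta{\sqrt{1+\eta^2}}\Big).$$
For $0\le\eta\le\frac14$ we have $\eta\le\lambda(\eta)\le2\eta$.

Given $N$, let $T$ be the largest integer such that $TM\le N$, where $M=\lceil T^4(\log T)^2\rceil$. Start from any $x^0$ with $\|x^0\|\le R$. For $t=0,\dots,T-1$, let $\bar d^{\,t}$ be the average of $M$ observations at $x^t$, and set
$$x^{t+1}=x^t+h\big(\bar d^{\,t}-\lambda(\eta_t)\,x^t\big),\qquad \eta_t=\frac A{t+t_0}-\frac A{T+t_0}. \tag{4.13}$$
Note that $\eta_T=0$.

**Theorem 4.1** *There are positive constants $h$, $A$, $t_0$, $C$ and $N_0$, depending only on $\sigma,L,R,s$, with the following property. For every $n$, every $F\in\mathcal C_n$, all noise satisfying Assumption 2.1 and every $N\ge N_0$, scheme (4.13) satisfies*
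$$\mathbb E\|x^T-x^*\|^2\le\frac C{N^{3/5}(\log N)^{4/5}}.$$

The proof uses two merit functions. The first is that of the regularized problem,
$$\Psi_\eta(x)=\sum_i\psi\big(x_i,F_i(x)+\eta x_i\big).$$
It yields the power $N^{-3/5}$. The second yields the logarithmic factor.

**Lemma 4.1** *There is a constant $h\in(0,\frac12]$ for which the following holds. Let $x,\Delta\in\mathbb R^n$ and $0\le\eta'\le\eta\le1$, and put $\delta=\eta-\eta'$ and $y=F(x)+\eta x$. Let $\mathbf p$ and $\mathbf g$ be the vectors with entries $p(x_i,y_i)$ and $g(x_i,y_i)$. Then*
$$\Psi_{\eta'}(x+\Delta)\le\Psi_\eta(x)+\mathbf p^T\Delta-\frac\sigma{4h}\|\Delta\|^2+C\|\mathbf g+\Delta/h\|^2+C\delta^2\|x\|^2.$$

**Proof.** Let $y'=F(x+\Delta)+\eta'(x+\Delta)$. Then
$$y'-y=\Gamma-\delta x,\qquad\text{where }\ \Gamma=F(x+\Delta)-F(x)+\eta'\Delta. \tag{4.14}$$
We have $\Gamma^T\Delta\ge\sigma\|\Delta\|^2$ and $\|\Gamma\|\le(L+1)\|\Delta\|$. Since $\nabla\psi$ is Lipschitz continuous,
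$$\Psi_{\eta'}(x+\Delta)\le\Psi_\eta(x)+\mathbf p^T\Delta+\mathbf g^T(\Gamma-\delta x)+C_3\big(\|\Delta\|^2+\delta^2\|x\|^2\big).$$
Fix $h\le\frac12$ with $C_3\le\sigma/(4h)$. Writing $\zeta=\mathbf g+\Delta/h$, we obtain
$$\mathbf g^T(\Gamma-\delta x)\le-\frac\sigma h\|\Delta\|^2+(L+1)\|\zeta\|\|\Delta\|+\frac\delta h\|x\|\|\Delta\|+\delta\|x\|\|\zeta\|.$$
By Young's inequality, the last three terms add up to at most $\frac\sigma{2h}\|\Delta\|^2+C\|\zeta\|^2+C\delta^2\|x\|^2$. ∎

This value of $h$ is used from now on. The direction of the regularized problem is not observed. In its place, scheme (4.13) uses the function
$$u_\eta(a,b)=g(a,b-\eta a)+\lambda(\eta)a.$$
The coefficient $\lambda(\eta)$ is chosen so that $u_\eta(a,0)=0$ for $a>0$.

**Lemma 4.2** *There is a constant $\eta_*\in(0,\frac14]$ such that, for $0\le\eta\le\eta_*$ and with all functions evaluated at $(a,b)$:*

*(a) $|u_\eta-g|\le C\eta|\phi|$.*

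*(b) On $S$, $u_\eta=ka$ for some $k$ with $\eta+\frac{a^2}{4b^2}\le k\le1$, and $p\,u_\eta\ge c(\eta+a^2/b^2)\psi$.*

*(c) Outside $S$, $u_\eta^2\ge c\psi$ and $p\,u_\eta\ge-C\eta u_\eta^2$.*

The second merit function gives extra weight to coordinates that lie deep inside $S$. For $0<\theta\le\frac1{40}$ put
$$\Lambda=\log\frac1\theta,\qquad \ell(z)=\log\frac{1+z}{1+\theta z},\qquad
\chi(a,b)=\begin{cases}a^2\,\ell(b/|a|)^2,&a\ne0,\ b>0,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 4.3** *The following statements hold with constants that do not depend on $\theta$.*

*(a) The function $\chi$ is continuously differentiable and $0\le\chi\le\Lambda^2a^2$. The derivative $\partial_b\chi$ is Lipschitz continuous on $\mathbb R^2$ with modulus $C$. For each $b$, $\partial_a\chi(\cdot,b)$ is Lipschitz continuous with modulus $10\Lambda^2$.*

*(b) If $b>0$ and $|a|\le\theta b$, then $\psi\le4\chi/\Lambda^2$.*

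*(c) For $0\le\eta\le\eta_*$ and $u=u_\eta(a,b)$,*
$$\chi(a-hu,b)\le\chi(a,b)-\frac h{24}\Big(\eta\,\chi(a,b)+\big(\partial_b\chi(a,b)\big)^2\Big)+Cu^2.$$

Both lemmas are proved in the appendix. The point of Lemma 4.3 is that $\chi$ is of size $\Lambda^2\psi$ deep inside $S$, while the Lipschitz modulus of $\partial_b\chi$ contains no factor $\Lambda$.

**Proof of Theorem 4.1.** Take $\theta=T^{-1/4}$, so that $\Lambda=\frac14\log T$. For large $N$ we have $\theta\le\frac1{40}$. Steps 1 and 2 apply to any nonincreasing sequence $\eta_t\in[0,\bar\eta]$, where $\bar\eta\le\eta_*$ is a sufficiently small constant. The numbers $A$ and $t_0$ are chosen afterwards.

Write $y^t=F(x^t)+\eta_tx^t$, $u^t_i=u_{\eta_t}(x_i^t,y_i^t)$ and $\delta_t=\eta_t-\eta_{t+1}\le\eta_t$. Let $\mathbb E_t$ denote expectation conditional on the history before the batch at $x^t$ is drawn. Then
$$\Delta^t:=x^{t+1}-x^t=-h(u^t+\varepsilon^t),\qquad \mathbb E_t\varepsilon^t=0,\qquad \mathbb E_t\|\varepsilon^t\|^2\le\nu^2:=s^2/M.$$
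All iterates have finite second moments, because $d$ is Lipschitz continuous. Let $\gamma(a,b)=a^2/b^2$ on $S$ and $\gamma(a,b)=1$ elsewhere. Define
$$V_t=\Psi_{\eta_t}(x^t),\qquad X_t=\sum_i\chi(x_i^t,y_i^t),\qquad Q_t=\sum_i(\gamma\psi)(x_i^t,y_i^t).$$
By (2.4) and Lemma 2.1(b), $\|x^t\|\le R+C\sqrt{V_t}+C\eta_t\|x^t\|$. For small $\bar\eta$ it follows that
$$\delta_t^2\|x^t\|^2\le C\big(\delta_t^2+\eta_t^2V_t\big). \tag{4.15}$$

*Step 1: the first merit function.* Apply Lemma 4.1 at $x^t$ with $\Delta=\Delta^t$, and take conditional expectations. We have $\mathbb E_t\|\Delta^t\|^2\ge h^2\|u^t\|^2$. By Lemma 4.2(a),
$$\mathbb E_t\|\mathbf g+\Delta^t/h\|^2\le C\eta_t^2V_t+\nu^2.$$
Together with (4.15), this gives
$$\mathbb E_tV_{t+1}\le V_t-h\Big(\mathbf p^Tu^t+\frac\sigma4\|u^t\|^2\Big)+C\big(\eta_t^2V_t+\nu^2+\delta_t^2\big).$$
For small $\bar\eta$, Lemma 4.2(b) and (c) imply
$$p\,u_\eta+\frac\sigma8u_\eta^2\ge c(\eta+\gamma)\psi\quad\text{on }\mathbb R^2.$$
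After decreasing $\bar\eta$ once more to absorb the term $C\eta_t^2V_t$, we obtain
$$\mathbb E_tV_{t+1}\le V_t-c_1\big(\eta_tV_t+Q_t+\|u^t\|^2\big)+C(\nu^2+\delta_t^2), \tag{4.16}$$
where we may take $c_1\le1$.

*Step 2: the second merit function.* Put $Y=y^{t+1}-y^t$. Since $\partial_b\chi$ is Lipschitz continuous,
$$\chi(x_i^{t+1},y_i^{t+1})\le\chi(x_i^{t+1},y_i^t)+\partial_b\chi(x_i^t,y_i^t)\,Y_i+C\big((\Delta_i^t)^2+Y_i^2\big).$$
The middle term on the right is at most $\frac h{24}(\partial_b\chi(x_i^t,y_i^t))^2+CY_i^2$. For the first term, Lemma 4.3(a) and $\mathbb E_t\varepsilon^t=0$ give
$$\mathbb E_t\,\chi(x_i^{t+1},y_i^t)\le\chi(x_i^t-hu_i^t,\,y_i^t)+5\Lambda^2h^2\,\mathbb E_t(\varepsilon_i^t)^2.$$
Now apply Lemma 4.3(c) and sum over $i$. By (4.14), $\|Y\|^2\le C(\|\Delta^t\|^2+\delta_t^2\|x^t\|^2)$. Using (4.15) again, we find
$$\mathbb E_tX_{t+1}\le\Big(1-\frac h{24}\eta_t\Big)X_t+C\big(\|u^t\|^2+\eta_t^2V_t+\Lambda^2\nu^2+\delta_t^2\big). \tag{4.17}$$

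Let $W_t=V_t+c_2X_t$. If the constant $c_2$ is small enough, the negative terms in (4.16) absorb the terms $\|u^t\|^2$ and $\eta_t^2V_t$ coming from (4.17). Thus, for some $c_3\le1$,
$$\mathbb E_tW_{t+1}\le(1-c_3\eta_t)W_t+C\big(\Lambda^2\nu^2+\delta_t^2\big). \tag{4.18}$$

*Step 3: the schedule.* Choose $A=4/c_3$ and $t_0=\lceil A/\bar\eta\rceil$. Then $0\le\eta_t\le\bar\eta$ and $\delta_t\le A(t+t_0)^{-2}$. For $0\le j\le t\le T$,
$$\prod_{l=j}^{t-1}(1-c_3\eta_l)\le\exp\Big(4-4\sum_{l=j}^{t-1}\frac1{l+t_0}\Big)\le e^4\Big(\frac{j+t_0}{t+t_0}\Big)^4.$$
The mapping $x\mapsto\min(x,F(x))$ is Lipschitz continuous with modulus $1+L$ and vanishes at $x^*$. Hence $V_0\le C$, and $W_0\le C\Lambda^2$ by Lemma 4.3(a). The choice of $M$ gives $\Lambda^2\nu^2\le CT^{-4}$.

Iterating (4.18), we obtain for $\lfloor T/2\rfloor\le t\le T$
$$\mathbb EW_t\le\frac C{T^4}\Big(\Lambda^2+\sum_{j<t}(j+1+t_0)^4\delta_j^2\Big)+CT\Lambda^2\nu^2\le\frac C{T^3}. \tag{4.19}$$

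*Step 4: the logarithmic factor.* At every point of $\mathbb R^2$, either $\gamma\ge\theta^2$ or Lemma 4.3(b) applies. Therefore $Q_t\ge\theta^2(V_t-4X_t/\Lambda^2)$. We insert this in (4.16) and use (4.19). For $\lfloor T/2\rfloor\le t<T$,
$$\mathbb EV_{t+1}\le(1-c_1\theta^2)\,\mathbb EV_t+C\Big(\frac{\theta^2}{\Lambda^2T^3}+\frac1{T^4}\Big).$$
Since $\theta^2=T^{-1/2}$, iteration from $t=\lfloor T/2\rfloor$ yields
$$\mathbb EV_T\le C\Big(e^{-c_1\sqrt T/2}+\frac1{\Lambda^2T^3}+\frac1{T^{7/2}}\Big)\le\frac C{T^3(\log T)^2}.$$

Because $\eta_T=0$, (2.4) and Lemma 2.1(b) give $\|x^T-x^*\|^2\le CV_T$. Finally, $T$ is of order $N^{1/5}(\log N)^{-2/5}$, so $T^3(\log T)^2$ is of order $N^{3/5}(\log N)^{4/5}$. ∎

If $n\ge N^{4/5}(\log N)^{7/5}$ and $N$ is large, the second term in Theorem 3.1 is at least a constant multiple of the first. The two theorems therefore combine as follows.

**Corollary 4.1** *For all sufficiently large $N$ and all $n\ge N^{4/5}(\log N)^{7/5}$,*
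$$\frac c{N^{3/5}(\log N)^{4/5}}\le\mathcal R(n,N)\le\frac C{N^{3/5}(\log N)^{4/5}}.$$

## 5 Comparisons with the Original Scheme and with the Equation Reformulation

We first show that no choice of deterministic stepsizes brings the last iterate of (1.3) to the rate of Theorem 4.1.

**Proposition 5.1** *Let $n=1$ and $F(x)=\sigma x+1$, so that $x^*=0$. Fix $x^0\ne0$, and let the $\omega^k$ be independent normal variables with mean zero and variance $s^2$. For all sufficiently large $N$, and for all deterministic stepsizes $\alpha_0,\dots,\alpha_{N-1}\ge0$, scheme (1.3) satisfies $\mathbb E|x^N|^2\ge cN^{-1/3}$.*

**Proof.** By Lemma 2.1(a) and (d), $|d(x)|\le C\min(|x|,|x|^3)$. Put $\epsilon=c_4N^{-1/6}$ with a small constant $c_4$. Let $j$ be the smallest index in $\{0,\dots,N\}$ such that $s^2\sum_{k=j}^{N-1}\alpha_k^2\le\epsilon^2$. Then $\alpha_k\le\epsilon/s$ for $k\ge j$, and $\sum_{k\ge j}\alpha_k\le\epsilon\sqrt N/s$.

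By Kolmogorov's inequality, with probability at least $\frac34$,
$$\Big|\sum_{k=l}^{N-1}\alpha_k\omega^k\Big|\le2\epsilon\qquad\text{for all }l\text{ with }j\le l\le N. \tag{5.20}$$

Suppose that (5.20) holds and that $|x^N|\le\epsilon/4$. We show by backward induction that $|x^l|\le3\epsilon$ for $j\le l\le N$. Assume this for all indices larger than $l$. For large $N$ we have $\alpha_l|d(x^l)|\le|x^l|/2$, and (5.20) gives $|\alpha_l\omega^l|\le4\epsilon$. Hence $|x^l|\le14\epsilon$. If $c_4$ is small enough, it follows that
$$\sum_{k=l}^{N-1}\alpha_k|d(x^k)|\le C\epsilon^4\sqrt N\le\epsilon/4.$$
Thus $|x^l|\le\epsilon/4+2\epsilon+\epsilon/4\le3\epsilon$, which completes the induction. The same estimate shows that
$$Z=x^j+\sum_{k=j}^{N-1}\alpha_k\omega^k$$
satisfies $|Z|\le\epsilon/2$.

If $j=0$, the conclusion $|x^0|\le3\epsilon$ is false for large $N$. If $j\ge1$, then conditionally on $x^{j-1}$ the variable $Z$ is normal with variance greater than $\epsilon^2$, so $\mathbb P(|Z|\le\epsilon/2)\le1/\sqrt{2\pi}<0.4$. In both cases $\mathbb P(|x^N|\le\epsilon/4)\le0.65$, and the result follows. ∎

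Example 5.1 of [7] shows that $H$ can fail to be monotone. Observations of $H$ are nevertheless more informative than observations of $d$.

**Proposition 5.2** *Suppose that Assumption 2.1 holds with $H$ in place of $d$. Then there is a method with budget $N$ such that $\mathbb E\|\hat x-x^*\|^2\le C/N$ for every $n$ and every $F\in\mathcal C_n$.*

**Proof.** Away from the origin,
$$\partial_bg=(\partial_b\phi)^2+\phi\,a^2/r^3,\qquad \frac{a^2}{2r^2}\le-\partial_b\phi\le2,\qquad |\phi|\le3r.$$
Hence $|\partial_bg|\le-8\,\partial_b\phi$. It follows that $g(a,b)=J_a(\phi(a,b))$ for a known function $J_a$ with Lipschitz modulus $8$. We extend $J_a$ to $\mathbb R$ by keeping it constant beyond the ends of its interval of definition.

Start from $x^0=0$. Let $\bar H^t$ be the average of $M_t$ observations at $x^t$, and set
$$x_i^{t+1}=x_i^t-h\big(J_{x_i^t}(\bar H_i^t)-\rho\bar H_i^t\big)$$
with a constant $\rho\in(0,1]$. The extra term plays the same role as the modification of the direction in [13].

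The step equals $-h(u+\varepsilon)$, where $u_i=(g-\rho\phi)(x_i^t,F_i(x^t))$ and $\|\varepsilon\|\le9\|\bar H^t-H(x^t)\|$. By (2.5),
$$p\,(g-\rho\phi)\ge\rho\phi^2(1-a/r),\qquad (g-\rho\phi)^2\ge\phi^2(1-b/r)^2.$$
One of $1-a/r$ and $1-b/r$ is at least $1-1/\sqrt2$. With $V_t=\Psi_0(x^t)$, we therefore have $\mathbf p^Tu+\frac\sigma8\|u\|^2\ge c\rho V_t$. Lemma 4.1 with $\eta=\eta'=0$ now gives
$$V_{t+1}\le(1-c\rho+C\rho^2)V_t+C\sqrt{V_t}\,\|\varepsilon\|+C\|\varepsilon\|^2.$$

Fix $\rho$ small and apply Young's inequality. Then $\mathbb EV_{t+1}\le(1-2c_5)\mathbb EV_t+C/M_t$ for some $c_5\in(0,\frac12)$. With $M_t=\lceil(1-c_5)^{-t}\rceil$ we obtain $\mathbb EV_t\le C(1-c_5)^t$, using at most $C(1-c_5)^{-t}$ observations. We stop at the last iterate allowed by the budget and apply (2.4) and Lemma 2.1(b). ∎

## 6 Conclusions

For strongly monotone Lipschitz problems and noise of bounded variance, the derivative-free scheme of Jiang and Xu can be improved to the dimension-free mean squared error $N^{-3/5}(\log N)^{-4/5}$. No use of the same observations improves this order. In particular, averaging and simultaneous perturbation cannot restore the rate $1/N$ uniformly in the dimension. Observing the residual $H$ does restore it. The lower bound places no restriction on methods that have access to the samples $f(x,\xi)$ themselves.

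Two questions remain open. First, for fixed large $n$ and $N\to\infty$, Theorem 3.1 gives a lower bound of order $\sqrt n/(N(\log n)^{3/2})$, and we have not shown that this is sharp. Second, our examples use noise with rare large values and have no uniform bound on their second derivatives. The optimal rate under light-tailed noise, or under such a bound, may be different.

## 7 Appendix

**Proof of Lemma 2.1.** (a) Homogeneity, smoothness and the two inequalities follow from (2.5). The gradients of $p$ and $g$ are homogeneous of degree zero and hence bounded, which gives Lipschitz continuity. Part (b) is quoted from [11].

For $b>0$ we have
$$-\phi=a\Big(1-\frac a{r+b}\Big),\qquad 1-\frac br=\frac{a^2}{r(r+b)}.$$
These identities, together with $\phi(a,0)=0$ for $a>0$, give (c).

If $b\ge3|a|>0$, then
$$\tfrac56\le-\phi/a\le\tfrac76,\qquad 1-a/r\ge\tfrac23,\qquad 2b^2\le r(r+b)\le2.2\,b^2.$$
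These bounds give (d). Finally, at nonzero points outside $S$ we have $b/r\le4/\sqrt{17}$, which gives (e). ∎

**Proof of Lemma 4.2.** (a) Lipschitz continuity of $g$ gives $|u_\eta-g|\le C\eta|a|$. By Lemma 2.1(b), this suffices whenever $|\min(a,b)|\ge|a|$.

In the remaining case $|b|<a$, and by homogeneity we may take $a=1$. Then
$$u_\eta-g=g(1,b-\eta)-g(1,b)-g(1,-\eta)+g(1,0).$$
This is a second difference of the smooth function $g(1,\cdot)$ on $[-2,2]$. Its absolute value is at most $C\eta|b|=C\eta|\min(1,b)|$.

(b) If $a=0$, then $u_\eta=\psi=0$ and we take $k=\eta$. Otherwise put $b'=b-\eta a$, so that $3|a|\le b'\le\frac{17}{16}b$. By Lemma 2.1(d), the number $k=g(a,b')/a+\lambda(\eta)$ satisfies
$$\eta+\frac{a^2}{4b^2}\le k\le\frac2{27}+\frac12.$$
Moreover $p\,u_\eta\ge ka^2/2\ge k\psi/2$.

(c) By part (a) and Lemma 2.1(e), $|u_\eta|\ge c|\phi|$ if $\eta_*$ is small. Hence
$$p\,u_\eta\ge pg-|p|\,|u_\eta-g|\ge-C\eta\phi^2\ge-C\eta u_\eta^2.$$
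This proves the lemma. ∎

**Proof of Lemma 4.3.** For $z\ge0$, direct calculation gives
$$0\le\ell(z)\le\min\{\Lambda,\log(1+z)\},\qquad 0\le\ell'(z)\le\frac1{1+z},\qquad |\ell''(z)|\le\frac1{(1+z)^2}.$$
Since $\theta\le\frac1{40}$, we also have $\ell(4)\ge\frac32$ and $\ell(1/\theta)\ge\Lambda-\log2\ge\Lambda/2$.

(a) Put $v=\ell^2$. Then $0\le v'\le2\ell/(1+z)$ and $|v''|\le2(1+\ell)/(1+z)^2$. On the two open quadrants where $a\ne0$ and $b>0$, with $z=b/|a|$,
$$\partial_a\chi=a(2v-zv'),\qquad \partial_b\chi=|a|\,v',$$
$$\partial_{bb}\chi=v'',\qquad |\partial_{ab}\chi|=|v'-zv''|,\qquad \partial_{aa}\chi=2v-2zv'+z^2v''.$$
The bound $\ell\le\log(1+z)$ gives $|\partial_{bb}\chi|\le2$ and $|\partial_{ab}\chi|\le4$. The bound $\ell\le\Lambda$ gives $\chi\le\Lambda^2a^2$ and $|\partial_{aa}\chi|\le10\Lambda^2$.

The function $\chi$ and its first derivatives tend to zero at the boundary of the two quadrants. Hence $\chi$ is continuously differentiable on $\mathbb R^2$, and the Lipschitz bounds follow by integration along segments.

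(b) If $a=0$, both sides vanish. Otherwise $\chi\ge a^2\Lambda^2/4$, while $\psi\le a^2$ by Lemma 2.1(d).

(c) Suppose first that $(a,b)\in S$. The case $a=0$ is trivial. For $a\ne0$ we have $\ell\ge\frac32$ and $z\ell'\le1$, so
$$a\,\partial_a\chi=2a^2\ell\,(\ell-z\ell')\ge\tfrac23\chi.$$
By Lemma 4.2(b), $a-hu=(1-hk)a$ with $0\le hk\le\frac12$. Shrinking $|a|$ keeps the point in $S$, and integrating the last inequality gives
$$\chi(a-hu,b)\le(1-hk)^{2/3}\chi(a,b)\le\big(1-\tfrac23hk\big)\chi(a,b).$$
Also $(\partial_b\chi)^2=4\chi\,(\ell')^2\le4\chi\,a^2/b^2$. Hence $k\chi\ge\eta\chi+(\partial_b\chi)^2/16$, and the assertion follows.

Suppose next that $(a,b)\notin S$. If $b\le0$, all terms involving $\chi$ vanish. Otherwise $0<b<4|a|$. Then $b\le4|\min(a,b)|\le C|u|$ by Lemmas 2.1(b) and 4.2(c). Since $\ell(z)\le z$, we have $\chi(a',b)\le b^2$ for every $a'$, and $|\partial_b\chi(a,b)|\le2b$. Every term in the inequality is therefore at most $Cu^2$ in absolute value, and the assertion follows. ∎
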